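# Null distributions of graph-based change-point statistics for data with arbitrarily many repeated observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based change-point tests handle repeated observations by averaging over, or taking the union of, all optimal similarity graphs. Their null distributions are approximated by Gaussian processes, but the conditions behind this approximation fail for samples from any distribution with an atom. In this work, we obtain the null limits with no condition on the multiplicities or on the graph. We approximate the permutation process by an explicit random field, with an error bound that is uniform over all weighted graphs. We also determine all possible limits and give a necessary and sufficient condition for convergence to each. For the averaging approach, we find a distribution-free approximation that depends only on the number of distinct values. With a minimum spanning tree, it gives the weighted test the correct asymptotic level for every nondegenerate distribution on a Euclidean space. For the union approach, an atom destroys the Gaussian limit. Finally, we find the exact exponential rate of the worst-case null tail over all graphs.

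## 1 Introduction

### 1.1 Background

Let $y_1,\ldots,y_n$ be independent observations. The null hypothesis is that they share a distribution $F_0$. Under the single change-point alternative the distribution changes after an unknown time, and under the changed-interval alternative it is different on an unknown interval.

Chen and Zhang (2015) and Chu and Chen (2019) test these hypotheses by scanning edge counts of a similarity graph. Ties make that graph non-unique. Song and Chen (2022), building on Chen and Zhang (2013) and Zhang and Chen (2022), resolved this with an averaging approach and a union approach. Their main theorems state that, under four conditions for each approach, two basic processes $Z_w$ and $Z_d$ converge in finite-dimensional distributions to independent Gaussian processes that do not depend on the graph.

### 1.2 Limit theory for graph-based change-point methods

Those conditions exclude the most common source of ties. If $F_0$ has an atom, some value is repeated $m\asymp n$ times. The conditions for the averaging approach require $m^2=o(n^{3/2})$, and those for the union approach require $m^2=O(n)$. Song and Chen (2022, Remark 2) left their relaxation open.

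Zhu and Chen (2024) weakened the conditions for two-sample tests, and Chu and Chen (2023) proved tightness under degree conditions. The closest result to ours is that of Wu, Cai, Chen and Zhou (2026), who treat the single change-point scan on one or several weighted graphs. They obtain the Gaussian limit when no eigenvalue of the centred weight matrix and no centred degree dominates. They also give a non-Gaussian spectral approximation. It requires a bounded number of dominant eigenvalues, separated from the rest, and it requires every single observation to have negligible influence.

The last requirement fails for simple data. Two examples are a binary sequence with few ones and the minimum spanning tree of a continuous real-valued sample.

### 1.3 Our contribution

We remove all conditions on the graph, for both alternatives. Theorem 4.1 approximates the joint process uniformly over all weight matrices. Theorem 4.2 lists all its limits, shows that their parameters are identifiable, and characterizes convergence to each. The limit of Song and Chen is one member of this family.

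We then determine how much of the distribution-free property survives. Theorem 4.5 extends it, for the averaging approach, to any number of distinct values. Theorem 4.8 shows that the Gaussian calibration of the union approach fails in the presence of atoms. Theorem 4.9 gives, to first order at small levels, the smallest critical value that is asymptotically valid for all graphs. All proofs are in the Supplement.

## 2 Notations and related existing works

Let the data take $K$ distinct values, or categories, with multiplicities $m_1,\ldots,m_K$, and let $C_0$ be a graph on the categories. Both approaches are described by a symmetric matrix $W$ with zero diagonal. For observations $i\ne j$ in categories $u$ and $v$, the weight $W_{ij}$ is as follows.

| | $u=v$ | $(u,v)\in C_0$ | otherwise |
|---|---|---|---|
| Averaging | $2/m_u$ | $1/(m_um_v)$ | $0$ |
| Union | $1$ | $1$ | $0$ |

Unless an approach is named, $W$ is any real symmetric matrix with zero diagonal, and $n\ge4$. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Hilbert–Schmidt norms. Constants $C$ are absolute unless stated otherwise.

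For an interval $(t_1,t_2]$ of length $\ell$, let $R_1$ and $R_2$ be the total weights of the pairs inside and outside it. The statistics $Z_w(t_1,t_2)$ and $Z_d(t_1,t_2)$ are
$$\frac{(n-\ell-1)R_1+(\ell-1)R_2}{n-2}\qquad\text{and}\qquad R_1-R_2,$$
standardized under the permutation distribution. The single change-point case is $t_1=0$. The *scan statistics* are the maxima over $n_0\le\ell\le n_1$ of
$$Z_w,\qquad S=Z_w^2+Z_d^2,\qquad M=\max(Z_w,|Z_d|).$$
Throughout, $n_0/n\to x_0$ and $n_1/n\to x_1$ with $0<x_0<x_1<1$.

Let $d=W\mathbf 1$ be the degree vector and $\bar d$ its mean. Let $H$ have zero diagonal, and put
$$H_{ij}=W_{ij}-\frac{d_i+d_j-2\bar d}{n-2}-\frac{\bar d}{n-1},\qquad A=\frac H{\|H\|_F},\qquad b=\frac{d-\bar d\mathbf 1}{|d-\bar d\mathbf 1|}.$$
The matrix $H$ is the U-centring of Székely and Rizzo (2014), and its rows sum to zero. If $x$ indicates the observations placed in the interval, then
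$$Z_w=x^TAx\left\{\frac{2\ell(\ell-1)(n-\ell)(n-\ell-1)}{n(n-1)(n-2)(n-3)}\right\}^{-1/2},\qquad Z_d=b^Tx\left\{\frac{\ell(n-\ell)}{n(n-1)}\right\}^{-1/2}.\tag{1}$$
This representation is also used by Wu et al. (2026).

Our only standing assumption is that the statistics in question are defined, that is, $H\ne0$ for $Z_w$ and $d\ne\bar d\mathbf1$ for $Z_d$. Any such $A$, together with any unit vector $b\perp\mathbf1$, is produced by the nonnegative weights
$$W_{ij}=A_{ij}+b_i+b_j+3.\tag{2}$$
In statements about $Z_w$ alone, we may therefore choose $b$ freely.

Let $\pi$ be a uniform permutation, put $x_i(s)=1\{\pi_i\le(n+1)s\}$, and define
$$Y_n(s,t)=\{Q_n(s,t),L_n(t)\}=\{x(s)^TAx(t),\ b^Tx(t)\},\qquad s,t\in[0,1].$$
This field contains all the statistics. It lies in the space $\mathbb D$ of uniform limits of functions that are constant on the products of the intervals of some partition $[0,s_1),\ldots,[s_k,1]$. We use the Skorokhod-type metric
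$$\operatorname{dist}(y,y')=\inf_\varphi\{\|\varphi-\mathrm{id}\|_\infty+\|y\circ(\varphi,\varphi)-y'\|_\infty\},$$
where $\varphi$ ranges over increasing homeomorphisms of $[0,1]$.

Let $\beta(Y,Y')$ be the supremum of $|Ef(Y)-Ef(Y')|$ over $1$-Lipschitz $f$ with $|f|\le1$. The space is separable, so $\beta$ metrizes weak convergence $\Rightarrow$, and Skorokhod's representation holds (Dudley, 2002, Chapter 11). A first component $Q$ is identified with $(Q,0)$.

Several classifications precede ours. The limits of $L_n$ alone are the processes with exchangeable increments of Kallenberg (1973). Bhattacharya et al. (2024) found all limits of a single quadratic form in independent variables with $0$–$1$ coefficients. Herry, Malicet and Poly (2024) showed that limits of polynomials in independent variables are polynomials in those variables and additional Gaussian ones.

The separation of influential variables from a Gaussian remainder comes from these works. Our pattern sums follow graph limit theory (Lovász and Szegedy, 2006). Our compactness and invariant-theory arguments are in the spirit of Regts and Schrijver (2016) and Szegedy (2007).

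## 3 Proposed approximations

### 3.1 A family of limiting fields

A *configuration* $\theta$ consists of:

- a separable real Hilbert space with a finite or countable orthonormal set $\{e_i\}$, possibly empty, whose members are called *hubs*;
- a self-adjoint operator $T$ with $\|T\|_F\le1$ and $\langle e_i,Te_i\rangle=0$ for every hub;
- a unit vector $h$.

The *influence* of a hub is $\iota_i=|Te_i|^2+\langle h,e_i\rangle^2$. Thus $\sum_i\iota_i\le2$.

Complete the hubs to an orthonormal basis and attach independent processes $X_a$ to the basis vectors. At a hub, $X_i(s)=1\{U_i\le s\}-s$ with $U_i$ uniform on $(0,1)$. Elsewhere, $X_a$ is a Brownian bridge. Both have covariance $\kappa(s,t)=s\wedge t-st$. Let $G$ be an independent, continuous, centred Gaussian field with
$$\operatorname{cov}\{G(s,t),G(s',t')\}=\kappa(s,s')\kappa(t,t')+\kappa(s,t')\kappa(t,s').$$
With $\sigma^2=1-\|T\|_F^2$, define $Y^\theta=(Q^\theta,L^\theta)$ by
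$$Q^\theta=q_T+\sigma G,\qquad q_T(s,t)=\sum_{a,c}T_{ac}\{X_a(s)X_c(t)-\delta_{ac}\kappa(s,t)\},\qquad L^\theta=\sum_ah_aX_a.$$
The series converge in $L^2$ for the supremum norm by Lemma B.1. By rotation invariance of the bridges, the law does not depend on how the basis is completed. For $s<t$ and $l=t-s<1$, put
$$Z_w^\theta(s,t)=\frac{Q^\theta(t,t)-2Q^\theta(s,t)+Q^\theta(s,s)}{\sqrt2\,l(1-l)},\qquad Z_d^\theta(s,t)=\frac{L^\theta(t)-L^\theta(s)}{\{l(1-l)\}^{1/2}}.$$
The scan statistics of $Y^\theta$ are the corresponding suprema over $x_0\le l\le x_1$.

To *reduce* a configuration, discard the hubs of zero influence and restrict to the closed span of the other hubs, $h$ and the range of $T$. Two configurations are *equivalent* if an isometry between their reductions matches the sets of hubs, the operators and the unit vectors.

One subfamily is of special interest. For an integer $\nu\ge1$, let $Y^{(\nu)}$ correspond to $\mathbb R^\nu$ with no hubs and $T=\nu^{-1/2}I$. Then
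$$Z_w^{(\nu)}=\frac1{\sqrt{2\nu}}\sum_{k=1}^\nu(\tilde B_k^2-1),\qquad Z_d^{(\nu)}=\tilde B_1,\tag{3}$$
where the $\tilde B_k$ are the standardized increments of independent Brownian bridges. Let $Y^{(\infty)}$ correspond to no hubs and $T=0$. This is the Gaussian limit of Song and Chen (2022).

### 3.2 Finite summaries of the graph

The data define a configuration $\theta_n$ on $\mathbb R^n$, in which every coordinate vector is a hub and $(T,h)=(A,b)$. Label the observations in order of decreasing influence. Let $(\lambda_k,v_k)$ be orthonormal eigenpairs of $A$, ordered by decreasing $|\lambda_k|$.

For an integer $r\ge1$, the configuration $\theta_{n,r}$ keeps only $e_1,\ldots,e_r$ as hubs and has $h=b$. Its operator is $\sum_{k\le r^2}\lambda_kv_kv_k^T$ with the first $r$ diagonal entries set to zero. Indices beyond $n$ are omitted. The law of $Y^{\theta_{n,r}}$ depends only on the $O(r^3)$ numbers $\lambda_k$, $v_k^Te_i$, $v_k^Tb$ and $b_i$, for $i\le r$ and $k\le r^2$.

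A *pattern* $F$ is a finite connected loopless multigraph with $k_v\ge0$ marks at each vertex $v$. The *order* of a vertex is its degree plus its number of marks, and must be at least two. We exclude the unmarked pair of vertices joined by two edges. Put
$$\hom(F,\theta)=\sum_a\ \prod_{\text{edges }vw}T_{a_va_w}\prod_vh_{a_v}^{k_v},$$
where $a$ assigns a basis vector to each vertex, and vertices of order at least three must be assigned hubs. For $\theta_n$ the sum is unrestricted. Examples are $\operatorname{tr}A^4$, $\sum_ib_i^4$ and $b^TAb$.

## 4 Approximation of the null distribution

### 4.1 Limits of the stochastic processes

**Theorem 4.1.** *For every $n\ge4$, every weight matrix and every $r\ge1$,*
$$\beta(Y_n,Y^{\theta_{n,r}})\le C(r^{-1/60}+n^{-1/2}).$$

The proof combines maximal inequalities with Lindeberg's replacement method; see Supplements A–C.

**Theorem 4.2.** *Consider any sequence of weight matrices with $n\to\infty$.*

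1. *Every subsequence has a further subsequence along which $Y_n\Rightarrow Y^\theta$ for some configuration $\theta$.*
2. *Every $Y^\theta$ is the limit for some sequence of nonnegative weight matrices.*
3. *$Y^\theta$ and $Y^{\theta'}$ have the same law if and only if $\theta$ and $\theta'$ are equivalent.*
4. *For each $\theta$, the following are equivalent:*
   - *(a) $\{(Z_w,Z_d)([ns],[nt]):0<s<t<1\}$ converges to $(Z_w^\theta,Z_d^\theta)$ in finite-dimensional distributions;*
   - *(b) $Y_n\Rightarrow Y^\theta$;*
   - *(c) $\hom(F,\theta_n)\to\hom(F,\theta)$ for every pattern $F$.*

**Corollary 4.3.** *If $Y_n\Rightarrow Y^\theta$, the scan statistics for both alternatives converge jointly to those of $Y^\theta$. If $r_n\to\infty$, the Lévy distance between the permutation law of each scan statistic and its law under $Y^{\theta_{n,r_n}}$ tends to zero uniformly in $W$.*

These are proved in Supplements D and E.

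*Remark 1.* For the limit $Y^{(\infty)}$, criterion (c) reduces to $\|A\|\to0$ and $|b|_\infty\to0$, the sufficient conditions of Wu et al. (2026). To see this, use $\operatorname{tr}A^4$ and $\sum_i b_i^4$ in one direction and Lemma B.2(c) in the other. Since (c) is necessary, it is implied by the conditions of Song and Chen (2022).

### 4.2 A distribution-free approximation for the averaging approach

Let $m_*=\min_um_u$. Let $\Gamma$ be the $K\times K$ matrix with entries $(m_um_v)^{-1/2}$ on the edges of $C_0$ and zero elsewhere. Define
$$\varepsilon=\frac{\|\Gamma\|+1/m_*}{\|W\|_F},\qquad\text{where}\qquad \|W\|_F^2=4\sum_u\Big(1-\frac1{m_u}\Big)+2\sum_{(u,v)\in C_0}\frac1{m_um_v}.$$

**Condition 4.4.** All degrees of $C_0$ lie between $1$ and a fixed $\Delta$.

**Theorem 4.5.** *For the averaging approach, with any $K\ge2$, any multiplicities and any $C_0$,*
$$\beta(Q_n,Q^{(K-1)})\le C\varepsilon^{1/120},\qquad\beta(Y_n,Y^{(K-1)})\le C(\varepsilon+|b|_\infty)^{1/120}.$$
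*Under Condition 4.4, $\varepsilon^2\le4\Delta^3/(Km_*^2)$, and*
$$\beta(Y_n,Y^{(K-1)})\to0\quad\Longleftrightarrow\quad Km_*\to\infty\ \text{ and }\ |b|_\infty\to0.$$

Thus the single reference law (3), with $\nu=K-1$, covers a few heavily repeated values as well as data without ties.

**Condition 4.6.** The observations are independent draws from a fixed distribution $F_0$ on a Euclidean space, and $F_0$ is not a point mass. The graph $C_0$ is a Euclidean minimum spanning tree of the distinct values, chosen without using the time order.

**Corollary 4.7.** *Under Condition 4.6, compute the $p$-value of the weighted averaging scan, for either alternative, from the law of $\sup Z_w^{(K-1)}$. This $p$-value converges in distribution to the uniform law on $(0,1)$.*

The proofs are in Supplement F.

*Remark 2.* In Corollary 4.7, $F_0$ may be discrete, continuous or mixed, and the user need not know which. Pearson-type scans for multinomial data were studied by Horváth and Serbinowska (1995) for a fixed number of categories and by Wang, Zou and Yin (2018) for a large number.

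*Remark 3.* The requirement $|b|_\infty\to0$ is automatic when $m_*\to\infty$, but it can fail otherwise. For real-valued data with an unrepeated minimum and maximum, the tree is a path. All $d_i$ then equal $2$, except for two that equal $1$. Hence $L_n\Rightarrow-(X_1+X_2)/\sqrt2$ with two hubs, a case that Theorem 4.1 covers.

### 4.3 The union approach

**Theorem 4.8.** *Assume Condition 4.6, and suppose that $F_0$ has an atom and is not concentrated on two points. There is $c>0$ such that, almost surely, every subsequential limit of $Q_n$ for the union approach has the form*
$$\sum_k\lambda_k\{B_k(s)B_k(t)-\kappa(s,t)\},\qquad\sum_k\lambda_k^2=1,\qquad\max_k\lambda_k\ge c,$$
*with independent Brownian bridges $B_k$. If $F_0$ has exactly one atom, however small, then $Y_n\Rightarrow Y^{(1)}$ almost surely.*

The proof is in Supplement G.

*Remark 4.* With one atom the limit satisfies $Z_w=(Z_d^2-1)/\sqrt2$, so the two processes are far from independent. In general, the limit of $Z_w$ at a fixed time is $\lambda(\chi_1^2-1)/\sqrt2$, with $\lambda\ge c$, plus an independent centred variable of variance at most one. By Chebyshev's inequality, its tail at $z>0$ is at least $c'e^{-C'z}$ for some constants $c',C'>0$. Gaussian critical values at level $\alpha$ are $O\{\log^{1/2}(1/\alpha)\}$. The ratio of the asymptotic size to $\alpha$ therefore diverges as $\alpha\to0$.

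### 4.4 Critical values valid for all graphs

For the single change-point scan, let $\Psi$ be any of $Z_w$, $M$ and $S^{1/2}$, and put
$$\alpha(z)=\limsup_{n\to\infty}\ \sup_W\ \operatorname{pr}\Big\{\max_{n_0\le t\le n_1}\Psi(t)\ge z\Big\}.$$

**Theorem 4.9.** *Let $p=\min(x_0,1-x_1)$. Then*
$$\lim_{z\to\infty}\frac{\log\alpha(z)}z=-\frac1{\sqrt2\,\gamma},\qquad\gamma=\frac{1-2p}{2p(1-p)\log\{(1-p)/p\}}>1.$$
*The limit is unchanged if $W$ is restricted to the averaging weights of binary sequences.*

The proof is in Supplement H.

*Remark 5.* As $\alpha\to0$, the smallest critical value that is asymptotically valid for all graphs is thus $\{\sqrt2\gamma+o(1)\}\log(1/\alpha)$. For $p=0.05$, $\gamma\approx3.22$. The chi-square limit $Y^{(1)}$ gives the same expression with $\gamma$ replaced by $1$, so it does not describe the worst case.

## 5 Discussion

The two approaches behave differently under heavy repetition. Averaging gives each large category the same weight, which leads to the distribution-free law (3). The union is dominated by the most frequent values.

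The exponents in Theorems 4.1 and 4.5 have not been optimized. They establish uniformity and are not intended as numerical error estimates. Theorem 4.2(2) concerns general weights, and we do not claim that every configuration arises from averaging or union weights. Identifiability is proved for the changed-interval field; we do not know whether the single change-point process alone determines $\theta$.

## Supplement

### A Centring and time change

Let $J=I-\mathbf1\mathbf1^T/n$ and $a_i=(d_i-\bar d)/(n-2)+\bar d/\{2(n-1)\}$. Then
$$W-H=a\mathbf1^T+\mathbf1a^T-2\operatorname{diag}(a),\qquad |a|\le C|d|/n.$$
Since $H=JHJ$ and $|d|\le n^{1/2}\|W\|$,
$$\|W-H\|_F\le Cn^{-1/2}|d|\le C\|W\|,\qquad\|H-JWJ\|_F\le Cn^{-1/2}\|W\|.\tag{4}$$

To check (1), note that
$$R_1=\tfrac12x^THx+(\ell-1)a^Tx,\qquad R_2=\tfrac12x^THx+(n-\ell-1)a^T(\mathbf1-x).$$
The two centred statistics are therefore $x^THx/2$ and $(d-\bar d\mathbf1)^Tx$. Let $p_j=E(x_1\cdots x_j)$. The products $A_{ij}A_{kl}$ sum to $2$, $-4$ and $2$ over quadruples with two, three and four distinct indices. Hence $\operatorname{var}(x^TAx)=2(p_2-2p_3+p_4)$. Likewise $\operatorname{var}(b^Tx)=p_1-p_2$. These give (1).

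**Lemma A.1.** $\beta(Y_n,Y^{\theta_n})\le Cn^{-1/2}$.

*Proof.* We use the classical coupling in which $\pi_i$ is the rank of $U_i$. Let $\varphi$ be piecewise linear with $\varphi\{k/(n+1)\}=U_{(k)}$. Then $X\{\varphi(s)\}=x(s)-\varphi(s)\mathbf1$. As $A\mathbf1=0$ and $b^T\mathbf1=0$, we have $Y_n=Y^{\theta_n}\circ(\varphi,\varphi)$ exactly. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\|\varphi-\mathrm{id}\|_\infty\le Cn^{-1/2}$. ∎

### B Maximal inequalities and replacement

In this section configurations are finite-dimensional. For an integer $N\ge2$, put $\bar s=\min([Ns],N-1)/N$. Let $\mathcal S$ be the set of hubs with influence above $1/N$, so that $|\mathcal S|\le2N$. Form $\bar Y^\theta$ by replacing $X_a(s)$ with $X_a(\bar s)$ for $a\notin\mathcal S$, and by evaluating $\kappa$ and $G$ at $(\bar s,\bar t)$.

**Lemma B.1.** *(a) If $V$ is symmetric with zero diagonal at the hubs, $g$ is a vector and $k\ge2$, then*
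$$E\|q_V\|_\infty^k\le C_k\|V\|_F^k,\qquad E\|g^TX\|_\infty^k\le C_k|g|^k.$$
*(b) $E\|Y^\theta-\bar Y^\theta\|_\infty\le CN^{-1/4}$.*

*Proof.* We first decouple in the standard way (de la Peña and Giné, 1999). The off-diagonal part of $q_V$ is four times the average, over all subsets $D$ of indices, of
$$\sum_{a\in D,\,c\notin D}V_{ac}X_a(s)X_c(t).$$
For the diagonal, let $X_a'$ be an independent copy of the bridge $X_a$. Then $X_a^\pm=(X_a\pm X_a')/\sqrt2$ are independent bridges, and
$$X_a(s)X_a(t)-\kappa(s,t)=E\{X_a^+(s)X_a^-(t)+X_a^-(s)X_a^+(t)\mid X_a\}.$$
By Jensen's inequality it suffices to treat $X(s)^TVX'(t)$, where $X$ and $X'$ are independent families and $V$ is obtained from the original matrix by deleting entries.

Both types of process have three properties:

- $X_a(s)/(1-s)$ is a martingale on $[0,1)$;
- the law is preserved by time reversal with a change of sign;
- the increment process started at any fixed time has the same law as that started at $0$.

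Apply Doob's inequality in $s$ given $X'$, and then in $t$ given $X$, treating $t\ge1/2$ by reversal. With Khintchine's inequality, for $\delta\le1/2$,
$$E\sup_{s\le\delta,\ t\le1}|X(s)^TVX'(t)|^k\le C_kE|X(\delta)^TVX'(1/2)|^k\le C_kE|V^TX(\delta)|^k.\tag{5}$$
At $\delta=1/2$, the coordinates of $2X(\delta)$ are random signs or standard normal variables. The right side is then at most $C_k\|V\|_F^k$. Reversal in $s$ proves (a) for $q_V$. The linear form needs only one application of Doob's inequality.

For (b), let $V$ have norm $\|V\|_F\le1$ and rows $V_a$ that vanish for $a\in\mathcal S$, with $|V_a|^2\le\iota_a$ at the other hubs. Expanding the fourth moment gives
$$E|V^TX(\delta)|^4\le C\Big(\delta^2+\delta\sum_{\text{hubs }a\notin\mathcal S}\iota_a^2\Big)\le C(\delta^2+\delta/N).$$
Take $\delta=1/N$ in (5) and sum over the $N$ cells. This yields
$$E\sup_{s,t}|\{X(s)-X(\bar s)\}^TVX'(t)|^4\le C/N.$$
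The discretization error of a decoupled form is bounded by three such suprema, two of them with the arguments interchanged. The linear form is treated in the same way. Finally, the increments of $G$ have variance at most $C$ times the distance, so its $1/4$-Hölder norm is integrable. ∎

Part (a) extends to infinite dimensions by completeness. The next lemma uses Lindeberg's method for variables of small influence, as in Mossel, O'Donnell and Oleszkiewicz (2010). To *demote* a hub means to replace its process by a Brownian bridge.

**Lemma B.2.** *Let $\tau>0$. Each of the following operations changes the law by at most $C\tau^{1/60}$ in $\beta$.*

*(a) Demoting any set of hubs whose influences are all at most $\tau$.*

*(b) Replacing a summand $\sum_k\mu_k\{B_k(s)B_k(t)-\kappa(s,t)\}$, independent of the rest of the field, by an independent copy of $|\mu|G$. Here $|\mu|\le1$ and $|\mu|_\infty^2\le\tau$.*

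*(c) Replacing $Y^\theta$ by $Y^{(\infty)}$, when $\|T\|_F=1$, $\|T\|^2\le\tau$ and all hub influences are at most $\tau$.*

*Proof.* Put $N=[\tau^{-1/15}]$. We may assume $N\ge2$, because $\beta\le2$. By Lemma B.1(b), it suffices to compare the discretized fields up to an error $CN^{-1/4}$.

(a) No hub of $\mathcal S$ is demoted. Condition on $G$ and on $U_i$ for $i\in\mathcal S$. Let $\Xi$ list the grid values of:

- the part of $q_T$ with both indices outside $\mathcal S$;
- $\sum_{c\notin\mathcal S}T_{ic}X_c$, for each $i\in\mathcal S$;
- $\sum_{c\notin\mathcal S}h_cX_c$.

This vector has at most $4N^2$ coordinates, and $\bar Y^\theta$ is affine in it. For a test function $f$ in the definition of $\beta$, we thus have $f(\bar Y^\theta)=\phi(\Xi)$, where $\phi$ is $CN^{1/2}$-Lipschitz for the Euclidean norm.

Convolve $\phi$ with the Gaussian density of covariance $\rho^2I$. This changes $\phi$ by at most $CN^{3/2}\rho$. The third directional derivatives of the result are at most $CN^{1/2}\rho^{-2}$.

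Demote the hubs one at a time. Since $T_{ii}=0$, we can write $\Xi=\Xi_0+\Xi_i$, where $\Xi_0$ does not involve $X_i$ and $\Xi_i$ is linear in $X_i$. Given the other processes, the first two moments of $\Xi_i$ are unchanged by demotion. Before and after demotion, each coordinate of $\Xi_i$ has $L^4$ norm at most $C\iota_i^{1/2}$. Hence $E|\Xi_i|^3\le CN^3\iota_i^{3/2}$.

The sum of $\iota_i^{3/2}$ over the demoted hubs is at most $2\tau^{1/2}$. Taylor's formula therefore bounds the total error by
$$C(N^{3/2}\rho+N^{7/2}\rho^{-2}\tau^{1/2}).$$
With $\rho=N^{-7/4}$, this is at most $CN^{-1/4}$.

(b) Condition on the rest of the field. Replace the $k$th term by $\mu_kG_k$, one at a time, where the $G_k$ are independent copies of $G$. Means and covariances agree, and the vectors of grid values have third absolute moments at most $CN^3|\mu_k|^3$. The bound in (a) applies.

(c) Demote all hubs. Replace $T$ by $T'=(I-hh^T)T(I-hh^T)$, which satisfies $\|T-T'\|_F\le2\tau^{1/2}$. By Lemma B.1(a), this costs $C\tau^{1/2}$. Now $q_{T'}$ is independent of the bridge $h^TX$. Diagonalize $T'$ and apply (b), noting that $1-2\tau^{1/2}\le\|T'\|_F\le1$. ∎

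In particular, $\beta(Y^{(\nu)},Y^{(\infty)})\le C\nu^{-1/60}$.

### C Proof of Theorem 4.1

By Lemma A.1, we may start from $Y^{\theta_n}$. The hubs $i>r$ have influence at most $2/r$. Demote them, at a cost $Cr^{-1/60}$.

Write $A=A_1+A_2$ with $A_1=\sum_{k\le r^2}\lambda_kv_kv_k^T$, so that $\|A_2\|\le1/r$. Let $T$ be the operator of $\theta_{n,r}$. As $A$ has zero diagonal, $|(A_1)_{ii}|\le1/r$, and so $\|T-A_1\|_F\le r^{-1/2}$.

Let $P$ project onto the span of $e_1,\ldots,e_r,b,v_1,\ldots,v_{r^2}$, and put $A_3=(I-P)A_2(I-P)$. The matrix $A_2$ annihilates $v_1,\ldots,v_{r^2}$, so $A_2P$ has rank at most $r+1$. Hence
$$\|A_2-A_3\|_F\le2\|A_2P\|_F\le2(r+1)^{1/2}/r,\qquad\|A-T-A_3\|_F\le Cr^{-1/2}.$$
By Lemma B.1(a), we may replace $q_A$ by $q_T+q_{A_3}$.

The range of $A_3$ is orthogonal to the hubs, to $b$ and to the range of $T$. Thus $q_{A_3}$ involves only bridges and is independent of $(q_T,b^TX)$. Since $\|A_3\|\le1/r$, Lemma B.2(b) replaces it by $\|A_3\|_FG$.

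Finally, $\|T\|_F^2+\|A_3\|_F^2=\|T+A_3\|_F^2=1+O(r^{-1/2})$. So $\|A_3\|_F$ differs from $\sigma$ by at most $Cr^{-1/4}$. ∎

### D Convergence of the scan statistics

**Lemma D.1.** *If $Y_n\Rightarrow Y^\theta$, then the finite-dimensional distributions of $Y_n$ and of $(Z_w,Z_d)$ converge, and the scan statistics converge jointly. The same holds if $Y_n$ is replaced by the fields of any sequence of configurations.*

*Proof.* Let $\mathcal U$ be the set of the variables $U_i$ of $\theta$. Almost surely, $Y^\theta$ is a uniform limit of fields with finitely many coordinates. It is therefore continuous in each argument outside $\mathcal U$, uniformly in the other argument.

Take a representation with $\operatorname{dist}(Y_n,Y^\theta)\to0$ almost surely. Then $Y_n(s_n,t_n)\to Y^\theta(s,t)$ whenever $(s_n,t_n)\to(s,t)$ and $s,t\notin\mathcal U$. With (1), this gives the finite-dimensional convergence.

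Let $\Psi$ be a continuous function of $(Z_w^\theta,Z_d^\theta)$, and define
$$\mathcal R=\{0<s<t<1:x_0<t-s<x_1\},$$
$$\mathcal R_\eta=\{0\le s<t\le1:x_0-\eta\le t-s\le x_1+\eta\}.$$
The factors in (1) converge uniformly on the scan range. All limit points of the changed-interval scan therefore lie between $\sup_{\mathcal R}\Psi$ and $\lim_{\eta\downarrow0}\sup_{\mathcal R_\eta}\Psi$.

These two bounds agree. Choose $(s_k,t_k)\in\mathcal R_{1/k}$ converging to some $(s,t)$, with $\Psi(s_k,t_k)$ tending to the upper bound. Almost surely, $0,1\notin\mathcal U$, and no two points of $\mathcal U\cup\{0,1\}$ are at distance $x_0$ or $x_1$. Hence $(s_k,t_k)$ can be moved into $\mathcal R$ by changing, by $o(1)$, only coordinates whose limits lie outside $\mathcal U$. This changes $\Psi$ by $o(1)$.

For the single change-point scan, fix $s=0$ and use continuity at $x_0$ and $x_1$. ∎

### E Proofs of Theorem 4.2 and Corollary 4.3

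**Part 1.** Pass to a subsequence along which each eigenvalue $\lambda_k$ and each inner product among the vectors $e_i$, $v_k$ and $b$ converges. The limiting Gram matrix is positive semidefinite. It is therefore realized by vectors $e_i$, $v_k$ and $h$ in a separable Hilbert space.

With the limiting eigenvalues, put $T=\sum_k\lambda_kv_k\otimes v_k$. Fatou's lemma gives $\|T\|_F\le1$. The bound $|(A_1)_{ii}|\le1/r$ of Supplement C passes to the limit for every $r$, so $\langle e_i,Te_i\rangle=0$. This defines a configuration $\theta$.

Define $\theta^{[r]}$ from $\theta$ as in Section 3.2, and call its operator $T_r$. Fix $r$. The components of $v_1,\ldots,v_{r^2},b$ orthogonal to $e_1,\ldots,e_r$ have a convergent Gram matrix. Represent them by the columns of its square root. This realizes the reductions of $\theta_{n,r}$ and $\theta^{[r]}$ in one finite-dimensional space, with convergent coefficients. By Lemma B.1(a), $Y^{\theta_{n,r}}\Rightarrow Y^{\theta^{[r]}}$.

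Next let $r\to\infty$, so that $\|T_r-T\|_F\to0$. Let $\Pi_r$ project onto the closed span of $\{e_i:i>r\}$. Then $\|\Pi_rT\|_F+|\Pi_rh|\to0$. By Lemma B.1(a), both $Y^{\theta^{[r]}}$ and $Y^\theta$ are within $o(1)$ of the field with coefficients $(I-\Pi_r)T(I-\Pi_r)$, $(I-\Pi_r)h$ and $\sigma$. Theorem 4.1 now gives $Y_n\Rightarrow Y^\theta$.

**Part 2.** By Lemma B.1(a) and a diagonal argument, it suffices to treat finite-dimensional $\theta$. Embed its space in the first $[n/2]$ coordinates of $\mathbb R^n$. Send the hubs to coordinate vectors, and the other basis vectors to vectors orthogonal to $\mathbf1$ with entries $O(n^{-1/2})$. Let $V$ be the adjacency matrix of a maximal matching on the remaining coordinates, scaled so that $\|V\|_F=\sigma$.

Then $\|T+V\|_F=1$, the diagonal of $T+V$ has norm $o(1)$, and $|(T+V)\mathbf1|=O(1)$. Let $A$ be the normalized U-centring of the off-diagonal part of $T+V$, and let $b=Jh/|Jh|$. By (4),
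$$\|A-T-V\|_F+|b-h|\to0.$$
Use the weights (2). The influences of all coordinates other than the hubs of $\theta$ tend to zero uniformly, so demote those coordinates. Then replace $(A,b)$ by $(T+V,h)$, and replace $q_V$ by $\sigma G$. By Lemmas A.1, B.1 and B.2, $Y_n\Rightarrow Y^\theta$.

The remaining parts rest on two lemmas. We use the following bound in both. Every vertex of a pattern has order at least two and there are no loops, so repeated use of the Cauchy–Schwarz inequality gives
$$\sum_a\prod_{e=vw}|(V_e)_{a_va_w}|\prod_v|h_{a_v}|^{k_v}\le\prod_e\|V_e\|_F\tag{6}$$
for any operators $V_e$ placed on the edges.

**Lemma E.1.** *For each pattern $F$, there is a polynomial in finitely many values of $Y^\theta$, not depending on $\theta$, whose expectation is $\hom(F,\theta)$.*

*Proof.* Regard each edge-end and each mark as a slot. To a vertex of order $k$, assign $k-1$ Rademacher functions on $[0,1]$ and their product, one function per slot. Use different Rademacher functions at different vertices. The product of the functions over a set of slots is then $1$ if the set is a union of whole vertices, and has integral zero otherwise.

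For these step functions, write
$$X_a(f)=\int f\,dX_a,\qquad L(f)=\int f\,dL^\theta,\qquad Q(f,g)=\iint f(s)g(t)\,dQ^\theta(s,t).$$
Each is a finite linear combination of values. Consider
$$\prod_{\text{edges }e}Q(f_e,g_e)\prod_{\text{marks }j}L(f_j),\tag{7}$$
where $f_e$ and $g_e$ occupy the two ends of $e$.

The terms involving $\kappa$ vanish, because $f_e$ and $g_e$ are centred and orthogonal. The variables $G(f_e,g_e)$ are uncorrelated unless $F$ is the excluded double edge. They are thus independent and centred, and contribute nothing to the expectation.

Expand the rest of (7) as a sum over assignments of basis vectors to slots. At a hub, $X_i(f)=f(U_i)$. The corresponding factor has expectation $1$ if its slots form whole vertices, and $0$ otherwise.

At a bridge, the variables $X_a(f)$ are independent standard normal, except that the two slots of a vertex of order two give the same variable. The factor has expectation $1$ if its slots form whole vertices of order two, and $0$ otherwise.

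The sum is therefore $\hom(F,\theta)$. In infinite dimensions, truncate the basis and pass to the limit using Lemma B.1(a) and (6). ∎

**Lemma E.2.** *If $\hom(F,\theta)=\hom(F,\theta')$ for all $F$, then $\theta$ and $\theta'$ are equivalent.*

*Proof.* Cycles give $\operatorname{tr}T^k$ for $k\ge3$, and hence the measure $\sum_j\lambda_j^4\delta_{\lambda_j}$. So $T$ and $T'$ have the same nonzero eigenvalues, with the same multiplicities.

Let $P_1,P_2,\ldots$ be the spectral projections for the distinct nonzero eigenvalues, and identify their ranges with $\mathbb R^{r_1},\mathbb R^{r_2},\ldots$. Put
$$z_i=(\langle h,e_i\rangle,P_1e_i,P_2e_i,\ldots),\qquad g=(P_1h,P_2h,\ldots).$$
A hub has zero influence exactly when $z_i=0$. The vector $g$ and the multiset of nonzero $z_i$ determine all inner products among $h$, the eigenvectors and the remaining hubs. It thus suffices to match them with their primed versions by an element of $\prod_jO(r_j)$.

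Each $P_j$ is a Hilbert–Schmidt limit of polynomials in $T$ without constant term, and the same polynomials serve for $T'$. An edge carrying $T^k$ is a path of $k$ edges. By (6), the sums for $\theta$ and $\theta'$ therefore still agree when the edges carry projections $P_j$, provided that $F$ has a mark or a vertex of order at least three.

Let a superscript $l$ denote truncation after $P_l$. Consider $g^l$ and the tensors $\sum_i(z_i^l)^{\otimes k}$ for $3\le k\le l$. These converge because $\sum_i|z_i^l|^2<\infty$.

By the first fundamental theorem for orthogonal groups (Weyl, 1939), the polynomial invariants of these objects under $\prod_{j\le l}O(r_j)$ are spanned by complete contractions. Each contraction is a product of the sums just considered. Here a contraction within one tensor is written as a path of two edges, using $P_j=P_j^2$.

Polynomial invariants separate the orbits of a compact group, so some group element matches the objects at level $l$. The sets of such elements are compact and decrease with $l$. One element therefore works for all $l$; apply it.

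For each $l$, the finite measures $\sum_i|z_i^l|^4\delta_{z_i}$ and $\sum_i|z_i'^{\,l}|^4\delta_{z_i'}$ now have the same moments on a compact product of balls. They coincide. Every nonzero $z_i$ has positive weight for some $l$, so the multisets agree. ∎

**Parts 3 and 4.** Equivalent configurations have the same law by construction. The two lemmas give the converse, and show that the finite-dimensional distributions already determine the equivalence class.

Lemma D.1 gives (b)⇒(a). Under (b), Lemma A.1 gives $Y^{\theta_n}\Rightarrow Y^\theta$. The polynomials (7) then converge in law by Lemma D.1, and they are uniformly integrable by Lemma B.1(a). This gives (c).

Conversely, let $Y^{\theta'}$ be any subsequential limit. Under (c), its pattern sums equal those of $\theta$. Under (a), the fields $(Z_w,Z_d)$ of $\theta$ and $\theta'$ have the same finite-dimensional distributions. Letting $s\downarrow0$ recovers $Q(t,t)$ and $L(t)$, and the definition of $Z_w^\theta$ then recovers $Q(s,t)$. In either case $\theta'$ is equivalent to $\theta$, and Part 1 gives (b). ∎

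**Corollary 4.3.** The first statement is Lemma D.1. If the second failed, there would be a sequence of matrices along which the Lévy distance stays above a positive constant. Pass to a subsequence with $Y_n\Rightarrow Y^\theta$. By Theorem 4.1, $Y^{\theta_{n,r_n}}\Rightarrow Y^\theta$ as well. Lemma D.1 gives a contradiction. ∎

### F Proofs of Theorem 4.5 and Corollary 4.7

We may assume that $\varepsilon$ is smaller than a suitable absolute constant. Put $w=\|W\|_F$, and let $P$ project onto the vectors that are constant on categories. Then
$$W=2P-2D+\tilde\Gamma,$$
where $D$ is diagonal with entry $1/m_u$ on category $u$. The matrix $\tilde\Gamma$ acts as $\Gamma$ on the normalized category indicators and vanishes on their orthogonal complement. In particular, $\|W\|\le2+\|\Gamma\|$.

*Case 1: $w\ge\varepsilon^{-1/2}$.* Here $\|W\|\le3\varepsilon^{1/2}w$. By (4), $\|H\|_F\ge w/2$ and $\|A\|\le C\varepsilon^{1/2}$. Lemma B.2(c) therefore applies to $\theta_n$ with $\tau=C\varepsilon+|b|_\infty^2$.

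Since $w^2\le4K+K^2$, we have $n\ge K\ge\varepsilon^{-1/2}/2$. Thus $\beta(Y^{(K-1)},Y^{(\infty)})\le C\varepsilon^{1/120}$, and Lemma A.1 completes the joint bound. For $Q_n$ alone, choose $b$ with $|b|_\infty^2\le2/n$.

*Case 2: $w<\varepsilon^{-1/2}$.* Here $\|\Gamma\|$ and $1/m_*$ are at most $\varepsilon^{1/2}$, so
$$\|W-2P\|_F\le2(K/m_*)^{1/2}+K^{1/2}\|\Gamma\|\le3K^{1/2}\varepsilon^{1/4}.$$
The matrix $\Pi=JPJ$ is a projection of rank $K-1$. By (4) and $n\ge m_*$,
$$\|A-(K-1)^{-1/2}\Pi\|_F\le C\varepsilon^{1/4}.$$
The vector $b$ lies in the range of $\Pi$; for $Q_n$ alone, choose it there. Both $|\Pi e_i|^2$ and $b_i^2$ are at most $1/m_*$. Hence all influences are at most $C\varepsilon^{1/2}$.

Apply Lemma A.1, demote all hubs, and replace $A$ by $(K-1)^{-1/2}\Pi$. The result is $Y^{(K-1)}$, and the total cost is $C\varepsilon^{1/120}$. Both cases also show that $H\ne0$ when $\varepsilon$ is small.

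*Bounded degrees.* Let $K_2$ be the number of repeated categories, and $k_1$ the number of edges between unrepeated ones. Every unrepeated category has a neighbour, so
$$K\le(\Delta+1)K_2+2k_1\le\Delta(2K_2+2k_1)\le\Delta w^2.$$
Also $\|\Gamma\|\le\Delta/m_*$. This gives the bound on $\varepsilon^2$, and hence sufficiency.

For necessity, suppose that $\beta(Y_n,Y^{(K-1)})\to0$. Along any subsequence on which $K$ is constant or diverges, the limit has no hubs. Theorem 4.2(4) gives
$$\sum_ib_i^4\to0,\qquad\sum_i\Big(\sum_jA_{ij}^2\Big)^2\to0.\tag{8}$$
Hence $|b|_\infty\to0$.

If $Km_*\not\to\infty$, choose a subsequence on which $K$ is constant, each $m_u$ is constant or diverges, and at least one is constant. Theorem 4.2(4) gives $\operatorname{tr}A^4\to1/(K-1)$.

Set to zero the rows and columns of $A$ that belong to the bounded categories. Fill in the remaining diagonal so that the matrix is constant on category blocks, and call the result $\tilde A$. By (8) and $\|A\|_F=1$, we have $\|A-\tilde A\|_F\to0$.

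The matrix $\tilde A$ acts on the span of at most $K-1$ category indicators. The normalized indicator $v$ of their union is within $o(1)$ of $n^{-1/2}\mathbf1$, so $|\tilde Av|\to0$. Thus $A$ is within $o(1)$, in Hilbert–Schmidt norm, of a matrix of rank at most $K-2$. The Cauchy–Schwarz inequality gives $\liminf(K-2)\operatorname{tr}A^4\ge1$, a contradiction. ∎

**Corollary 4.7.** Two edges at a node of a Euclidean minimum spanning tree form an angle of at least $60^\circ$. Condition 4.4 therefore holds, with $\Delta$ depending only on the dimension.

If $F_0$ has finite support, then almost surely $K$ is eventually constant and $m_*\to\infty$. Otherwise $K\to\infty$ almost surely. In both cases $\varepsilon\to0$. By Theorem 4.5 and Lemma D.1, the permutation law and the reference law converge almost surely to the law of $\sup Z_w^{(\nu)}$, where $\nu=\lim K-1\le\infty$.

This supremum is a strictly increasing function of the supremum of a centred Gaussian process with unit variances. For finite $\nu$, write the norm of $(\tilde B_1,\ldots,\tilde B_\nu)$ as a supremum over directions to see this. An almost surely finite supremum of such a separable process has no atoms (Chernozhukov, Chetverikov and Kato, 2014, Theorem 2.1).

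Both distribution functions therefore converge uniformly to the same continuous limit. Given the unordered sample, the observed statistic has the permutation law. Bounded convergence completes the proof. ∎

### G Proof of Theorem 4.8

Constants here may depend on $F_0$ and the dimension, and statements hold almost surely for large $n$.

There are disjoint sets $\mathcal A$ and $\mathcal B$ of at least $cn$ observations each, such that $\mathcal A$ is a category and no edge joins $\mathcal A$ to $\mathcal B$. If $F_0$ has at least three atoms, fix three of them; two are non-adjacent in the tree. Otherwise $F_0$ has a non-atomic part of positive mass. Then take $\mathcal A$ from an atom, and let $\mathcal B$ consist of the unrepeated observations not adjacent to it.

The vector $f=\mathbf1_{\mathcal A}/|\mathcal A|-\mathbf1_{\mathcal B}/|\mathcal B|$ satisfies
$$f\perp\mathbf1,\qquad f^T(W+I)f\ge1,\qquad|f|^2\le C/n.$$
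By (4), the largest eigenvalue of $H$ is at least $cn$. The entries of $H$ are bounded. Hence $\|H\|_F\asymp n$, the largest eigenvalue of $A$ is at least $c$, and $\max_i|Ae_i|^2\le C/n$.

Let $D_u=m_u+\sum_{v:(u,v)\in C_0}m_v$, so that $\sum_uD_u\le(\Delta+1)n$. A category outside the $j$ largest has $m_u\le n/j$. Thus $W+I$ has at most $2(\Delta+1)n^2/j$ ones outside the block of the $j$ largest categories, and that block has rank at most $j$. It follows from (4) that
$$\sum_{k>j}\lambda_k^2\le C/j+o(1).$$

In the construction of Theorem 4.2(1), the limiting eigenvalues therefore satisfy $\sum_k\lambda_k^2=1$ and $\max_k\lambda_k\ge c$. In particular $\sigma=0$. Fatou's lemma gives $|Te_i|^2\le\liminf|Ae_i|^2=0$, so $q_T$ involves only bridges. Diagonalizing $T$ proves the first statement.

If there is exactly one atom, $W-\mathbf1_{\mathcal A}\mathbf1_{\mathcal A}^T$ has $O(n)$ nonzero entries, each of modulus one. Hence $|d-|\mathcal A|\mathbf1_{\mathcal A}|=O(n)$, while $|J\mathbf1_{\mathcal A}|^2\asymp n$. With $v=J\mathbf1_{\mathcal A}/|J\mathbf1_{\mathcal A}|$, this gives
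$$\|A-vv^T\|_F\to0,\qquad|b-v|\to0,\qquad|v|_\infty\to0.$$
Lemmas A.1, B.2(a) and B.1(a) yield $Y_n\Rightarrow Y^{(1)}$. ∎

### H Proof of Theorem 4.9

For $u\in[x_0,x_1]$, let $\eta_i=(1\{U_i\le u\}-u)/\{u(1-u)\}^{1/2}$. We use two known inequalities.

The Kearns–Saul inequality (Kearns and Saul, 1998; Berend and Kontorovich, 2013) states that
$$Ee^{\lambda\eta_i}\le\exp\Big(\frac{\lambda^2}2\,\frac{\sinh\omega}\omega\Big),\qquad\omega=\log\frac{1-u}u.$$
The factor $\sinh(\omega)/\omega$ increases with $|\omega|$, so it is at most $\gamma$ on $[x_0,x_1]$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives $c=c(p)>0$ such that
$$\operatorname{pr}(|\eta^TV\eta-\operatorname{tr}V|>y)\le2\exp\{-c\min(y^2/\|V\|_F^2,\ y/\|V\|)\}.$$

*Upper bound.* We first work with $Y^{\theta_n}$, for which $Z_w(u)=\eta^TA\eta/\sqrt2$. Fix $0<\zeta<\zeta'<1/(\sqrt2\gamma)$ and a small $\delta>0$.

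Let $\Pi$ project onto the eigenvectors of $A$ with $|\lambda_k|>\delta$, and put $V=A(I-\Pi)$. Then $\Pi$ has rank at most $\delta^{-2}$, and $\|V\|\le\delta$. As $\operatorname{tr}A=0$,
$$|\eta^TA\eta|\le|\Pi\eta|^2+|\eta^TV\eta-\operatorname{tr}V|+1/\delta.$$
With an independent standard normal vector $g$ and $y=\zeta'/\sqrt2$, the Kearns–Saul inequality gives
$$Ee^{y|\Pi\eta|^2}=Ee^{\sqrt{2y}\,g^T\Pi\eta}\le Ee^{y\gamma|\Pi g|^2}\le(1-2y\gamma)^{-1/(2\delta^2)}.$$
Apply Hölder's inequality with exponent $\zeta'/\zeta$. For $\delta$ small enough, the Hanson–Wright inequality bounds the other factor. Hence $Ee^{\zeta|Z_w(u)|}$ is bounded uniformly in $n$, $A$ and $u$. For $Z_d(u)=b^T\eta$, the same holds for every $\zeta$.

Put $o(u)=u/(1-u)$. Since $A$ has zero diagonal, $o(u)Z_w(u)$ is a martingale. So is $o(u)^{1/2}Z_d(u)$. Cover $[x_0,x_1]$ by finitely many intervals on which $o(u)$ varies by a factor arbitrarily close to one, and apply Doob's inequality to the exponentials on each. This gives
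$$\operatorname{pr}\Big(\sup_u|Z_w|\ge z\Big)\le C_{\zeta,p}e^{-\zeta z}\qquad\text{for every }\zeta<1/(\sqrt2\gamma).$$
The same bound holds for $Z_d$ with every $\zeta$. As $\Psi\le|Z_w|+|Z_d|$, it holds for $\Psi$ with every $\zeta<1/(\sqrt2\gamma)$.

To return to the permutation law, take matrices that approach $\alpha(z)$, and a subsequence along which $Y_n$ converges. By Lemmas A.1 and D.1, the scans of $Y_n$ and $Y^{\theta_n}$ have the same limit. The portmanteau theorem gives $\alpha(z)\le C_{\zeta,p}e^{-\zeta(z-1)}$.

*Lower bound.* Take a binary sequence with a fixed number $k\ge2$ of ones, and let $C_0$ be the single edge. Off the diagonal, its averaging weights are a positive multiple of the adjacency matrix of the clique on the ones, plus terms of the form $a_i+a_j$. U-centring removes the latter terms.

By (4), $A$ is within $o(1)$ of the normalized clique matrix. At the end of the scan range that attains $p$, the statistic $Z_w$ therefore converges in law to
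$$\frac{(\sum_{i\le k}\eta_i)^2-\sum_{i\le k}\eta_i^2}{\{2k(k-1)\}^{1/2}},\tag{9}$$
where the $\eta_i$ are independent standardized Bernoulli$(p)$ variables.

Put $\mathcal I=(1-2p)\log\{(1-p)/p\}$. By Stirling's formula, exactly $\lceil(1-p)k\rceil$ successes occur with probability $\exp\{-k\mathcal I+O(\log k)\}$. On this event, (9) equals
$$\frac{k(1-2p)^2}{\sqrt2\,p(1-p)}+O(1)=\sqrt2\,\gamma\,k\mathcal I+O(1).$$
Choose the least $k$ for which this exceeds $z$. Since $\Psi\ge Z_w$,
$$\log\alpha(z)\ge-\frac z{\sqrt2\,\gamma}-O(\log z).\qquad∎$$
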